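# A Short Proof of BIC Consistency for Mixtures of Stationary Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Abdi and Fekri state that the Bayesian Information Criterion, computed from posterior-weighted counts, recovers the truncated context tree and the parameters of each source in a mixture from independent sequences of bounded length. We give a short, self-contained proof in which one comparison of scores excludes all wrong trees at once. Its only probabilistic tools are Hoeffding's inequality and the Borel–Cantelli lemma. Read literally, the original statement is false, and we make two repairs: all trees are scored on the same symbols, and the sequences must be long enough to reveal the truncated tree. The first repair is the usual convention, and the second excludes only cases in which the tree is not identifiable. We also include a short proof of their limit theorem for the entropy of the mixture.**

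## I. Introduction

Let $S_1,\dots,S_K$ be stationary sources over a finite alphabet $\mathcal A$, $|\mathcal A|\ge2$, with laws $p_1,\dots,p_K$. An observation is produced by drawing an index from $\mathbf w=(w_1,\dots,w_K)$ and reading a prescribed number of symbols from that source. Its law is

$$m(\mathbf x)=\sum_{j=1}^K w_j\,p_j(\mathbf x).$$

We are given independent observations $\mathbf x_1,\dots,\mathbf x_N$ of lengths $l_i\le l_{max}$, and we wish to recover the context tree and the transition probabilities of $S_k$, where $w_k>0$.

Abdi and Fekri [1] weight each observation by the true posterior probability that it came from $S_k$, and apply the Bayesian Information Criterion (BIC) to the weighted counts. Their main result [1, Thm. 4] concerns ergodic sources. It says that if $l_i>D$, then almost surely the estimated and true trees eventually agree to depth $D$, and the parameter estimates converge. For the proof they refer to a law of large numbers for the weighted counts and to Lemmas 3.1 and 3.2 of Csiszár and Talata [2]. Those lemmas concern unweighted counts along one sample path, and the transfer is not carried out in [1].

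For a single source, the proofs in [2]–[4] work node by node and treat underestimation and overestimation separately. Csiszár and Talata use local changes of the tree and a typicality theorem. Garivier and Leonardi [3] use a recursion on the tree, self-normalized martingale bounds and mixing inequalities. Closest to our statement is a result of Papageorgiou and Kontoyiannis [4, Thm. 4.3], who identify the limiting tree of a Bayesian procedure of fixed depth under mixing and positivity assumptions. The underlying principle, that overfitting gains only $O(\log\log N)$ while underfitting loses order $N$, is classical. See Hannan and Quinn [5], Nishii [6] and, for Markov chains, Finesso [7].

We use the same principle, but compare the BIC minimizer with just one tree. The resulting inequality shows both that the minimizer is no larger than that tree and that it contains it. No tree recursion, local modification, mixing condition or limit theorem for dependent variables is needed. Section II gives this proof. Section III treats the entropy of the mixture, and Section IV shows why the statement in [1] has to be repaired.

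### A. Notations

The length of a word $\mathbf t$ is $l(\mathbf t)$, the empty word is $\varnothing$, and $\log$ is to base 2. We fix $k$ and write $p=p_k$, $p(a|\mathbf t)=p(\mathbf ta)/p(\mathbf t)$ and

$$\mathcal U_L=\{\mathbf u\in\mathcal A^L: p(\mathbf u)>0\}.$$

For distributions $\alpha,\beta$ on $\mathcal A$, the Kullback–Leibler divergence satisfies

$$\frac{\log e}{2}\,\|\alpha-\beta\|_1^2\;\le\;\mathrm{KL}(\alpha\|\beta)\;\le\;\log e\sum_{a:\,\beta(a)>0}\frac{(\alpha(a)-\beta(a))^2}{\beta(a)}.\tag{1}$$

The lower bound is Pinsker's inequality [8]. The upper bound follows from $\ln z\le z-1$, and requires that $\alpha$ vanish wherever $\beta$ does.

## II. Identification of the Mixture

We describe a tree $\mathcal T$ by its set $I(\mathcal T)$ of *internal nodes*, which may be any set of finite words closed under taking suffixes. The *context* of a past is its shortest suffix outside $I(\mathcal T)$, or the whole past if there is none. The elements of $\mathcal T$ are these contexts. For a finite tree,

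$$|\mathcal T|=1+(|\mathcal A|-1)\,|I(\mathcal T)|.\tag{2}$$

The truncation $\mathcal T|_D$ keeps the internal nodes of length less than $D$. If $\mathcal T$ has depth at most $L$, then every word of length $L$ has a context in $\mathcal T$.

We first describe the part of a source's tree that short blocks reveal, and then show that BIC finds exactly this part.

### A. The Tree of a Single Source

The context tree $\mathcal T_k$ of $S_k$ is the smallest tree whose contexts determine the law of the next symbol. Thus $\mathbf t\notin I(\mathcal T_k)$ exactly when $p(X_0=\cdot\,|X_{-\infty}^{-1})$ is almost surely constant on the event that the past ends in $\mathbf t$.

For $L\ge0$, define a tree $\mathcal T_k^L$ of depth at most $L$ by

$$\mathbf t\in I(\mathcal T_k^L)\iff p(\cdot|\mathbf u)\ne p(\cdot|\mathbf u')\ \text{ for some }\mathbf u,\mathbf u'\in\mathcal U_L\text{ ending in }\mathbf t.\tag{3}$$

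This is the limiting tree of [4, Sec. 4.2], with zero probabilities allowed.

**Lemma 1.** *For every $D$ there is a finite $L_k(D)$ such that $\mathcal T_k^L|_D=\mathcal T_k|_D$ if and only if $L\ge L_k(D)$. If $S_k$ has memory at most $L$, then $\mathcal T_k^L=\mathcal T_k$.*

*Proof.* See Appendix A. ■

### B. Estimation from the Mixture

Fix $L$ such that $l_i>L$ infinitely often. As in [2]–[4], the first $L$ symbols of an observation serve only as a past, so that all candidate trees are scored on the same symbols. Observations of length at most $L$ then contribute nothing. We delete them and assume $L<l_i\le l_{max}$ for all $i$.

For $l(\mathbf t)\le L$, let $n_{\mathbf x}(\mathbf t,a)$ be the number of positions $j>L$ of $\mathbf x$ at which an occurrence of $\mathbf ta$ ends. Set

$$\bar n(\mathbf t,a)=\sum_{i=1}^N\frac{w_k\,p(\mathbf x_i)}{m(\mathbf x_i)}\,n_{\mathbf x_i}(\mathbf t,a),\qquad \bar n(\mathbf t)=\sum_a\bar n(\mathbf t,a),\qquad \hat\theta(\mathbf t,a)=\frac{\bar n(\mathbf t,a)}{\bar n(\mathbf t)}.$$

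Write $\bar n=\bar n(\varnothing)$ and $c=(|\mathcal A|-1)/2$. The estimator $\widehat{\mathcal T}$ is any minimizer, among trees of depth at most $L$, of

$$BIC_{\mathcal T}=-\sum_{\mathbf t\in\mathcal T}\sum_{a\in\mathcal A}\bar n(\mathbf t,a)\log\hat\theta(\mathbf t,a)+c\,|\mathcal T|\log\bar n,$$

where terms with zero count are omitted. Apart from the common range of positions, this is the criterion of [1, (11)–(14)].

If $p(\mathbf ta)=0$, then $\bar n(\mathbf t,a)=0$, because an observation containing $\mathbf ta$ has weight zero. The other counts are controlled by independence of the observations.

**Lemma 2.** *Let $M=w_k\sum_{i\le N}(l_i-L)$, so that $w_kN\le M\le l_{max}N$. Almost surely, for all $a$ and all $\mathbf t$ with $l(\mathbf t)\le L$,*

$$\bar n(\mathbf t,a)=M\,p(\mathbf ta)+O\big(\sqrt{N\log\log N}\big).$$

*Proof.* See Appendix B. ■

**Theorem 3.** *Almost surely, $\widehat{\mathcal T}=\mathcal T_k^L$ for all large $N$, and*

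$$\hat\theta(\mathbf t,a)=p(a|\mathbf t)+O\Big(\sqrt{(\log\log N)/N}\Big)\tag{4}$$

*whenever $l(\mathbf t)\le L$ and $p(\mathbf t)>0$. In particular, if $L\ge L_k(D)$, then eventually almost surely*

$$\widehat{\mathcal T}|_D=\mathcal T_k|_D.$$

*Proof.* Work on the event of Lemma 2. If $p(\mathbf t)>0$, then $\bar n(\mathbf t)$ is of exact order $N$, and division gives (4). In particular $\log\bar n=\log N+O(1)$.

Take $N$ so large that $\bar n(\mathbf u)>0$ for all $\mathbf u\in\mathcal U_L$. For a family $q$ of distributions $q(\cdot|\mathbf u)$, $\mathbf u\in\mathcal U_L$, put

$$J(q)=\sum_{\mathbf u\in\mathcal U_L}\bar n(\mathbf u)\,\mathrm{KL}\big(\hat\theta(\mathbf u,\cdot)\,\|\,q(\cdot|\mathbf u)\big)=C-\sum_{\mathbf u\in\mathcal U_L}\sum_a\bar n(\mathbf u,a)\log q(a|\mathbf u),$$

where $C$ does not depend on $q$. By (4) and the upper bound in (1), $J(p)=O(\log\log N)$.

For a candidate tree $\mathcal T$, let $q_{\mathcal T}(\cdot|\mathbf u)=\hat\theta(\mathbf t,\cdot)$, where $\mathbf t$ is the context of $\mathbf u$ in $\mathcal T$. The count $\bar n(\mathbf t,a)$ is the sum of $\bar n(\mathbf u,a)$ over the words $\mathbf u\in\mathcal U_L$ ending in $\mathbf t$. Hence

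$$BIC_{\mathcal T}=J(q_{\mathcal T})+c\,|\mathcal T|\log\bar n-C.$$

Since relative frequencies maximize the likelihood, $q_{\mathcal T}$ minimizes $J$ among the families that depend on $\mathbf u$ only through its context in $\mathcal T$. By (3), $p$ is such a family for $\mathcal T_k^L$, so $J(q_{\mathcal T_k^L})\le J(p)$. The comparison $BIC_{\widehat{\mathcal T}}\le BIC_{\mathcal T_k^L}$ therefore gives

$$\boxed{\,J(q_{\widehat{\mathcal T}})+c\,\big(|\widehat{\mathcal T}|-|\mathcal T_k^L|\big)\log\bar n\;\le\;J(p)=O(\log\log N).\,}\tag{5}$$

Because $J\ge0$ and tree sizes are integers, (5) forces $|\widehat{\mathcal T}|\le|\mathcal T_k^L|$ for large $N$.

It also gives $J(q_{\widehat{\mathcal T}})=O(\log N)$. Each $\bar n(\mathbf u)$ is of order $N$, so every divergence in $J(q_{\widehat{\mathcal T}})$ tends to zero. By (4) and the lower bound in (1),

$$q_{\widehat{\mathcal T}}(\cdot|\mathbf u)\to p(\cdot|\mathbf u)\qquad\text{for all }\mathbf u\in\mathcal U_L.$$

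Now let $\mathbf t\in I(\mathcal T_k^L)$, with $\mathbf u,\mathbf u'$ as in (3). For large $N$ we have $q_{\widehat{\mathcal T}}(\cdot|\mathbf u)\ne q_{\widehat{\mathcal T}}(\cdot|\mathbf u')$. So $\mathbf u$ and $\mathbf u'$ have different contexts in $\widehat{\mathcal T}$, and their common suffix $\mathbf t$ must be internal in $\widehat{\mathcal T}$.

There are finitely many such $\mathbf t$, so eventually $I(\mathcal T_k^L)\subseteq I(\widehat{\mathcal T})$. With the bound on the size and (2), this gives $\widehat{\mathcal T}=\mathcal T_k^L$. The last assertion follows from Lemma 1. ■

The theorem allows infinite memory and zero probabilities, and does not use ergodicity. If $S_k$ has memory at most $D$, the choice $L=D$ recovers the whole tree under the hypothesis $l_i>D$ of [1] alone. Taking $L=l(\mathbf t)$ in (4) shows that the parameter estimates also converge when the counts are defined exactly as in [1].

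## III. Entropy of the Mixture

The second result of Abdi and Fekri [1, Thm. 6] is the limit below, for ergodic fading memory sources whose pairwise divergence rates exceed some $\lambda>0$. Such sources are distinct, and for ergodic sources distinctness is enough. The argument is standard and we claim no novelty for it. A closely related decomposition of excess entropy is due to Dębowski [9].

**Theorem 4.** *If $S_1,\dots,S_K$ are stationary and ergodic, with pairwise distinct laws, then for $X^n\sim m$,*

$$\lim_{n\to\infty}\Big(H(X^n)-\sum_{j=1}^Kw_jH(X^n|S_j)\Big)=H(\mathbf w).$$

*Proof.* Let $Y$ be the index of the active source. The expression in parentheses is the mutual information between $Y$ and $X^n$, which equals $H(\mathbf w)-H(Y|X^n)$.

Choose $r$ so that the laws of $r$-blocks under the $K$ sources are pairwise distinct. Guess $Y$ by taking the source whose $r$-block law is nearest to the empirical $r$-block law of $X^n$. By the ergodic theorem, block frequencies converge almost surely to their probabilities under the active source, so the error probability $\varepsilon_n$ tends to zero. Fano's inequality [8] gives

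$$H(Y|X^n)\le H(\varepsilon_n,1-\varepsilon_n)+\varepsilon_n\log K\to0.\qquad■$$

## IV. Examples and Sharpness

Each of the following examples satisfies the hypotheses of [1, Thm. 4] with $K=1$, $D=1$ and $\mathcal A=\{0,1\}$. All observations have the same length $n\ge2$.

**Example 1 (range of the counts).** In [1], occurrences of $\mathbf ta$ are counted at all positions $j>l(\mathbf t)$, so deeper trees are charged for fewer symbols. Let the source be a fair coin, whose tree is $\{\varnothing\}$. This tree is charged for $nN$ symbols, and its negative log-likelihood is $nN-o(N)$ almost surely. The tree $\{0,1\}$ is charged for $(n-1)N$ symbols, and its negative log-likelihood is at most $(n-1)N$. Both penalties are $O(\log N)$, so the true tree is rejected for all large $N$.

**Example 2 (length of the observations).** Take the stationary chain $X_j=X_{j-n}\oplus\xi_j$, with independent Bernoulli$(1/4)$ noise $\xi_j$. It is ergodic, and its context tree is $\{0,1\}^n$. Any $n$ consecutive symbols are independent fair bits, so the observations have the same law as for a fair coin. The two trees differ at depth 1, and no estimator is consistent for both sources.

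Thus $l_i>D$ cannot suffice in general. The condition $L\ge L_k(D)$, which is analogous to [3, (2.19)], is exactly what is needed.

**Proposition 5.** *Let $S_k$ be ergodic, let $L=l_{max}-1$, and suppose that $L<L_k(D)$. Then $S_k$ can be replaced by a stationary ergodic source with a different depth-$D$ truncated tree, without changing the joint law of the observations and their posterior weights.*

*Proof.* Take the stationary Markov chain of order $L$ that has the same $(L+1)$-block law as $p$. The observations and the weights involve only blocks of length at most $L+1$, so their law is unchanged.

Since $p$ is ergodic, for any $\mathbf u,\mathbf u'\in\mathcal U_L$ some word of positive probability begins with $\mathbf u$ and ends with $\mathbf u'$. The chain is therefore irreducible on $\mathcal U_L$, and hence ergodic. By (3) and Lemma 1, its context tree is $\mathcal T_k^L$, and $\mathcal T_k^L|_D\ne\mathcal T_k|_D$. ■

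After dropping finitely many observations and lowering $l_{max}$ if necessary, the length $l_{max}$ occurs infinitely often. Theorem 3 with $L=l_{max}-1$ then gives the conclusion of [1, Thm. 4] whenever the law of these data determines $\mathcal T_k|_D$.

## V. Conclusion

Posterior-weighted counts are sums of independent bounded variables whose means are proportional to the block probabilities of the chosen source. Given this, consistency of BIC follows from the single inequality (5), and it holds whenever the truncated tree is identifiable. Like [1, Thm. 4], our theorem uses the true posterior weights. It makes no claim about the EM iteration that approximates them in practice.

## Appendix A: Proof of Lemma 1

For $\mathbf u\in\mathcal U_L$, the law $p(\cdot|\mathbf u)$ is an average of the laws $p(\cdot|b\mathbf u)$ with $b\mathbf u\in\mathcal U_{L+1}$. It is also an average of $p(\cdot|X_{-\infty}^{-1})$ over pasts ending in $\mathbf u$. Hence

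$$I(\mathcal T_k^L)\subseteq I(\mathcal T_k^{L+1})\subseteq I(\mathcal T_k).$$

Suppose that $p(\mathbf t)>0$ and that $\mathbf t$ lies in no $I(\mathcal T_k^L)$. Then $p(\mathbf ua)=p(\mathbf u)\,p(a|\mathbf t)$ for every word $\mathbf u$ ending in $\mathbf t$. Cylinder sets determine a measure, so $p(a|X_{-\infty}^{-1})=p(a|\mathbf t)$ for almost every past ending in $\mathbf t$. That is, $\mathbf t\notin I(\mathcal T_k)$. Words of probability zero are never internal.

The sets $I(\mathcal T_k^L)$ therefore increase to $I(\mathcal T_k)$. Only finitely many words are shorter than $D$, which gives the first claim. If the memory is at most $L$, then $p(\cdot|X_{-\infty}^{-1})=p(\cdot|X_{-L}^{-1})$ almost surely, and the definitions of the two trees coincide. ■

## Appendix B: Proof of Lemma 2

The summands $Z_i$ of $\bar n(\mathbf t,a)$ are independent and lie in $[0,l_{max}]$. The factor $m$ cancels in their means, and stationarity gives

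$$\mathbb E Z_i=w_k\sum_{\mathbf x\in\mathcal A^{l_i}}p(\mathbf x)\,n_{\mathbf x}(\mathbf t,a)=w_k\,(l_i-L)\,p(\mathbf ta).$$

Hoeffding's inequality in its maximal form [10, Sec. 2] states that independent variables $Z_i\in[0,b]$ satisfy

$$\Pr\Big\{\max_{N\le n}\Big|\sum_{i\le N}(Z_i-\mathbb EZ_i)\Big|\ge s\Big\}\le2e^{-2s^2/(nb^2)}.$$

Take $b=l_{max}$, $n=2^h$ and $s=b\sqrt{2^h\ln h}$. The bound becomes $2h^{-2}$, which is summable. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. For $2^{h-1}<N\le2^h$ we have $s=O(\sqrt{N\log\log N})$. There are finitely many pairs $(\mathbf t,a)$, so the lemma follows. ■
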